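# Lower bounds for multipliers and solutions in linear optimization under an entropic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the Lagrange multiplier and the solutions of a linear program with an entropic constraint, which arises in repeated games and in rate-distortion theory. With exact inner solutions, bisection locates the multiplier within $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. We show that, for costs in $[0,1]$ and a first-order oracle with error $e^{-1/\varepsilon}$, the worst-case number of oracle calls is $\exp(\Theta(1/\varepsilon))$, up to a factor logarithmic in the number of actions. The lower bound holds, on large enough instances, for every randomized method and every positive oracle error. For algorithms that read the whole cost table, three tasks are PosSLP-hard: deciding whether the constraint is active, approximating the multiplier within a factor $2$, and finding a point at total variation distance less than $1/2$ from a solution. A uniform prior and costs in $\{0,1,2\}$ suffice.

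**Keywords:** entropic constraints · Lagrange multiplier · Blahut-Arimoto algorithm · oracle complexity · PosSLP

**Mathematics Subject Classification:** 90C25 · 90C60 · 94A34

## 1 Introduction

This paper establishes lower bounds for minimizing a linear cost under the entropic constraint of Gossner, Hernández, and Neyman [13], recalled in Problem 2.1. The problem gives the long-run value of a repeated coordination game and contains the distortion-rate problem.

The classical method for the latter is the Blahut-Arimoto algorithm [4, 6, 10], interpreted as a Bregman proximal method in [14]. A variant that updates the multiplier at each step has rate $O(1/n)$ in values [9]. Briceño-Arias and Le Treust [7] treat general costs. They prove an $O(1/n)$ rate in Lagrangian values and convergence of the iterates, and they use the same recurrence to test whether the constraint is active. They also show that bisection finds the multiplier in $O(\log(1/\varepsilon))$ steps if the inner problems are solved exactly. This leaves open the actual cost of the test, of the multiplier, and of approaching a solution.

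Some negative results are known. The recurrence slows down near critical multipliers [1]. General entropy-smooth minimization cannot be accelerated in high dimension [2]. Optimal test channels are not computable when the data are arbitrary computable reals [15]. These results do not bound the cost of the multiplier, nor the complexity of instances given by tables of small integers.

In this work, we prove the following.

1. For costs in $[0,1]$, a truncated version of the method of [7] finds the multiplier within $\varepsilon$ in $e^{(1/2+o(1))/\varepsilon}\ln|B|$ oracle calls, where $B$ is the action set of the second player (Theorem 6.1). If the oracle has any positive error, every randomized method needs $e^{(1/6-o(1))/\varepsilon}$ calls on some large instance (Theorem 6.2).
2. With a uniform prior and costs in $\{0,1\}$, it is PosSLP-hard to decide whether the constraint is active (Theorem 4.1). It is also PosSLP-hard to approximate a positive multiplier within a factor $2$ (Theorem 5.1).
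3. With a uniform prior and costs in $\{0,1,2\}$, approaching a solution to constant accuracy is PosSLP-hard. Unconditionally, the recurrence can need doubly exponentially many steps for this task, even at the exact multiplier (Theorem 5.2).

The link between these results is that a small multiplier behaves like $1/\ln(1/\gamma)$, where $\gamma$ is the least violation of the constraint at minimal cost. This quantifies the classical vertical tangent of the rate-distortion curve [12, Chap. 9].

Our oracle bound adapts the tridiagonal quadratic of [17] and the random hiding of directions used in [19]. PosSLP-hardness is known for semidefinite feasibility [18] and for approximating Nash equilibria [11]. Simulating arithmetic by Taylor expansions in very small variables appears in [16]. Here the whole circuit must be encoded in one sum of logarithms, whose unknown optimal value is then cancelled by duality.

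Sec. 2 states the problem and the models of computation. Sec. 3 gives two estimates on the multiplier. Secs. 4 and 5 contain the hardness results, and Sec. 6 the oracle bounds.

## 2 Motivation

We write $\Delta(I)$ for the probability simplex on a finite set $I$ and $\mathrm{KL}$ for the Kullback-Leibler divergence.

**Problem 2.1.** Let $A,B,S$ be finite sets with $|A|,|B|\ge2$, let $p\in\Delta(S)$ be positive, and let the costs satisfy $\min_{a,b}c^s_{ab}=0$ for every $s\in S$. For $q\in\Delta(A\times B)^S$, set
$$\ell(q)=\sum_{s,a,b}p_sc^s_{ab}q^s_{ab},\qquad T(q)_b=\sum_{s,a}p_sq^s_{ab},\qquad g(q)=\sum_{s,a,b}p_sq^s_{ab}\ln\frac{q^s_{ab}}{T(q)_b}.$$
Minimize $\ell(q)$ subject to $g(q)\le0$.

In the game of [13], a player who knows the future states chooses $a$ and an uninformed partner chooses $b$. The constraint limits the partner's information to what the first player's actions can carry. When the costs do not depend on $a$, we obtain the distortion-rate problem at rate $\ln|A|$ [7, Sec. 2].

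Define the *margin* and the dual function by
$$\gamma=\min\{g(q)\mid \ell(q)=0\},\qquad d(\lambda)=\min_q\big(\ell(q)+\lambda g(q)\big).$$
A *multiplier* is a maximizer of $d$ on $[0,+\infty[$.

If $\gamma\le0$, the minimal cost is *attainable* and $\bar\lambda=0$ is a multiplier. If $\gamma>0$, the constraint is *active*. There is then a multiplier $\bar\lambda>0$, and the solutions are the minimizers of $\ell+\bar\lambda g$ satisfying $g=0$ [7, Proposition 5.1]. We write $\bar\beta=1/\bar\lambda$.

Since $d(\bar\lambda)\ge0$ and the uniform $q$ has $g(q)=-\ln|A|$,
$$\bar\lambda\le \max_{s,a,b}c^s_{ab}/\ln|A|.\tag{1}$$

For $t\in\Delta(B)$ and $\beta\ge0$, set $K_{sb}(\beta)=\sum_ae^{-\beta c^s_{ab}}$, $z=K(\beta)t$, and
$$\Phi(t,\beta)=\sum_sp_s\ln z_s,\qquad Q(t,\beta)^s_{ab}=\frac{t_be^{-\beta c^s_{ab}}}{z_s},\qquad r_b(t,\beta)=\sum_s\frac{p_sK_{sb}(\beta)}{z_s}.$$
We write $\tau=e^{-\beta}$ and $\Phi^*(\beta)=\max_t\Phi(t,\beta)$. For $\beta=\infty$ we use the limit matrix $K$, given by $K_{sb}=|\{a\mid c^s_{ab}=0\}|$. The recurrence of [7, Theorem 5.1] at $\lambda=1/\beta$ is
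$$q^{n+1}=Q(t^n,\beta),\qquad t^{n+1}_b=T(q^{n+1})_b=t^n_b\,r_b(t^n,\beta).\tag{2}$$
Since $\nabla_t\Phi=r$ and $\partial_\beta\Phi=-\ell\circ Q$, one step amounts to a first-order evaluation of $\Phi$.

**Definition 2.1.** A *$\delta$-oracle* receives $(t,\beta)\in\Delta(B)\times\,]0,+\infty[$. It returns $\Phi(t,\beta)$, $\ell(Q(t,\beta))$, and all the numbers $\ln r_b(t,\beta)$, each with an arbitrary error of absolute value at most $\delta$.

Our second model is the Turing machine. PosSLP is the problem of deciding whether an integer $\nu$, computed from $1$ by a given straight-line program with operations $+,-,\times$, is positive. It captures the Boolean part of polynomial-time computation with exact unit-cost arithmetic [3]. No polynomial-time algorithm is known for it; see [8] for conditional evidence of hardness. We call a task *PosSLP-hard* if PosSLP can be decided in polynomial time with one call to it.

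## 3 Preliminaries and stability of the multiplier

We will use the elementary inequality
$$(\forall z\in[0,2])(\forall z^*\in\,]0,2])\qquad\ln z\le\ln z^*+\frac{z-z^*}{z^*}-\frac{(z-z^*)^2}{8}.\tag{3}$$
The next facts are standard [6, 10].

**Proposition 3.1.** *Let $0<\beta<\infty$ and let $t^*$ maximize $\Phi(\cdot,\beta)$. Then the following hold.*

1. *$\min(g+\beta\ell)=-\Phi^*(\beta)$ and $\gamma=-\Phi^*(\infty)$. If $q$ minimizes $g+\beta\ell$, then $T(q)$ maximizes $\Phi(\cdot,\beta)$ and $q=Q(T(q),\beta)$.*
2. *$r_b(t^*,\beta)\le1$ for every $b$, with equality if $t^*_b>0$.*
3. *For every positive $t\in\Delta(B)$,*
$$\Phi^*(\beta)-\Phi(t,\beta)\le\mathrm{KL}(t^*\|t)-\mathrm{KL}\big(t^*\|T(Q(t,\beta))\big).$$

*Proof.* Expanding the logarithms gives
$$g(q)+\beta\ell(q)+\mathrm{KL}(T(q)\|t)=\sum_sp_s\mathrm{KL}\big(q^s\|Q(t,\beta)^s\big)-\Phi(t,\beta).\tag{4}$$

1: Taking $t=T(q)$ shows that $g+\beta\ell\ge-\Phi^*(\beta)$ and gives the conditions for equality. Taking $t=t^*$ and $q=Q(t^*,\beta)$ shows that equality is attained. The same argument applies to $\beta=\infty$, on the set where $\ell(q)=0$ and $Kt>0$.

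2: This is the optimality condition on the simplex, because $\sum_bt_br_b(t,\beta)=1$.

3: Apply (4) to $q=Q(t^*,\beta)$, for which $T(q)=t^*$. By the data processing inequality, the sum on the right is at least $\mathrm{KL}(t^*\|T(Q(t,\beta)))$. ∎

Set $\chi(\lambda)=(1+1/\lambda)e^{-1/\lambda}$ and $\chi(0)=0$. This function increases from $0$ to $1$, and $\chi'(\lambda)=\lambda^{-3}e^{-1/\lambda}$. The next result makes the uniqueness of the multiplier quantitative, with constants independent of the dimensions.

**Proposition 3.2.** *Suppose that the costs lie in $[0,1]$. Then*
$$(\forall\lambda>0)\qquad d(\bar\lambda)-d(\lambda)\ge\frac13\int_{\bar\lambda}^{\lambda}\big(\chi(\mu)-\chi(\bar\lambda)\big)\,d\mu.$$
*In particular, by scaling the costs, every instance has a unique multiplier.*

*Proof.* If $\gamma>0$, let $\bar t=T(\bar q)$ for a solution $\bar q$. Otherwise let $\bar t$ maximize $\Phi(\cdot,\infty)$. Set
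$$\varphi=\Phi(\bar t,\cdot),\qquad I(\beta)=\beta\varphi'(\beta)-\varphi(\beta)+\ln|A|.$$
Then $I(0)=0$ and $I'(\beta)=\beta\varphi''(\beta)$.

The numbers $\varphi''$ and $-\varphi'''$ are the $p$-averages of the second and third central moments of the cost under $Q(\bar t,\beta)^s$. Hence $|\varphi'''|\le\varphi''$. As in [5], this gives $\varphi''(\alpha)\le e^{\beta-\alpha}\varphi''(\beta)$ for $\alpha\le\beta$. Therefore
$$I(\beta)=\int_0^\beta\alpha\varphi''(\alpha)\,d\alpha\le e^\beta\varphi''(\beta).$$
Thus $I'(\beta)\ge\beta e^{-\beta}I(\beta)$, which means that $\mu\mapsto I(1/\mu)e^{\chi(\mu)}$ is nonincreasing.

If $\gamma>0$, then $I(\bar\beta)=\ln|A|+g(\bar q)=\ln|A|$. Otherwise $K\bar t>0$, and $I(\beta)\to\ln|A|+\gamma\le\ln|A|$ as $\beta\to\infty$. In both cases, for $\mu>\bar\lambda$,
$$I(1/\mu)-\ln|A|\le\big(e^{\chi(\bar\lambda)-\chi(\mu)}-1\big)\ln|A|\le\tfrac13\big(\chi(\bar\lambda)-\chi(\mu)\big).$$
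For $0<\mu<\bar\lambda$, both inequalities are reversed.

The left side is the derivative of $\mu\mapsto-\mu\varphi(1/\mu)$. By Proposition 3.1(1), this function majorizes $d$ and equals $d(\bar\lambda)$ at $\bar\lambda$, as a limit if $\bar\lambda=0$. Integration gives the result. ∎

We call an instance *regular* if:

- $|A|=2$ and the costs lie in $\{0,1,2\}$;
- some $t^\circ\in\Delta(B)$ satisfies $(Kt^\circ)_s\ge1/2$ for every $s$;
- $\sum_sp_s|\{a\mid c^s_{ab}=1\}|\ge1/2$ for every $b$.

For such an instance, $K(\beta)t\le Kt+2\tau\mathbf 1\le K(t+4\tau t^\circ)$. Consequently,
$$\Phi\Big(\frac{t+4\tau t^\circ}{1+4\tau},\infty\Big)\ge\Phi(t,\beta)-4\tau.\tag{5}$$

**Proposition 3.3.** *Every regular instance with $\gamma>0$ satisfies*
$$\tfrac1{12}e^{-\bar\beta}\le\gamma\le20\,\bar\beta e^{-\bar\beta}.$$

*Proof.* Let $\bar q$ be a solution, $\bar t=T(\bar q)$, $z=K(\bar\beta)\bar t$, and $\tau=e^{-\bar\beta}$. Since $g(\bar q)=0$, we have $\bar\beta\ell(\bar q)=-\Phi^*(\bar\beta)$. From $K\le K(\bar\beta)$ and (5), we obtain
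$$\bar\beta\ell(\bar q)\le\gamma\le\bar\beta\ell(\bar q)+4\tau.$$
As $z_s\le2$, the terms of cost $1$ give $\ell(\bar q)\ge\tau/4$. On the other hand, Proposition 3.1(2) yields
$$\ell(\bar q)\le4\tau\sum_s\frac{p_s}{z_s}\le8\tau\sum_bt^\circ_br_b(\bar t,\bar\beta)\le8\tau.$$
We conclude by noting that $\bar\beta\ge1/3$, by (1). ∎

## 4 Hardness of attainability

We first show that fractional entries may be used in $K$. A *table* is a triple of nonnegative $S\times B$ matrices $K^0,K^1,K^2$ such that $K^0_{sb}+K^1_{sb}+K^2_{sb}=2$ for all $s,b$ and $K^0$ has no zero row. We define $\Phi$, $\Phi^*$, and $r$ for a table using the uniform prior and
$$K(\beta)=K^0+\tau K^1+\tau^2K^2.$$
Unless stated otherwise, $K^2=0$, so that $K^0$ determines the table.

**Lemma 4.1.** *Consider a table whose entries are multiples of $2/R$, where $R$ is a positive integer. There is an instance with $|A|=2$, uniformly distributed states in $S\times\mathbb Z_R$, second-player actions in $B\times\mathbb Z_R$, and costs independent of $a$, such that the following hold.*

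1. *The costs lie in $\{0,1,2\}$, and in $\{0,1\}$ if $K^2=0$.*
2. *For $0<\beta\le\infty$, the instance and the table have the same $\Phi^*(\beta)$. The $B$-marginal of a maximizer for the instance is a maximizer for the table.*
3. *From the uniform start, the $B$-marginals of the vectors $t^n$ in (2) follow the recurrence $t_b\mapsto t_br_b(t,\beta)$ of the table.*
4. *The instance is regular if some column of $K^0$ has all entries at least $1/2$ and every column of $K^1$ has mean at least $1/2$.*

*Proof.* Let $\psi_{sb}\colon\mathbb Z_R\to\{0,1,2\}$ take the value $k$ exactly $RK^k_{sb}/2$ times. Give action $(b,j)$ the cost $\psi_{sb}(i+j)$ in state $(s,i)$.

The average of $2e^{-\beta\psi_{sb}(i+j)}$ over $i$, or over $j$, is $K_{sb}(\beta)$. By concavity of the logarithm, $\Phi$ for the instance is at most $\Phi$ for the table at the marginal. Equality holds for distributions that are uniform in $j$. This proves 2. The same averaging gives 3 and 4, and 1 is clear. ∎

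### 4.1 Simulation of a straight-line program

A *layered program* for $\nu$, of width $w\ge3$ and depth $H\ge4$, consists of lists $E_{k,i}$, for $1\le k\le H$ and $1\le i\le w$. Each list contains one or two triples $(j,j',\sigma)$ with $j\ne j'$ and $\sigma=\pm1$. We require that the integers
$$\alpha_{0,i}=1,\qquad\alpha_{k,i}=\sum_{(j,j',\sigma)\in E_{k,i}}\sigma\,\alpha_{k-1,j}\,\alpha_{k-1,j'}$$
satisfy $\alpha_{H,1}=1$ and $\alpha_{H-3,3}=2\nu-1$.

A straight-line program for $2\nu-1$ takes this form in polynomial time. Keep two copies of every value, with the constant $1$ in registers $1$ and $2$, and execute one instruction per level. A product uses a first copy and a second copy. Copies, sums, and differences use multiplication by another register holding $1$. Finally, move the result to register $3$ and append three copying levels.

Fix a layered program and set
$$L=2H,\quad D=8w+10,\quad\theta=D^{-4},\quad\rho_h=\theta^{2^h},\quad\rho=\rho_{L-3}.$$
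Introduce variables $x_{h,i}$ for $1\le h\le L$ and $1\le i\le w$, and constants $x_{0,i}=\theta$. Let $E'_{h,i}$ consist of the single triple $(1,2,+1)$ if $h\le H$, and let $E'_{H+k,i}=E_{k,i}$.

To each triple $(j,j',\sigma)$ in $E'_{h,i}$, attach a *block* of four affine forms
$$1+\epsilon\,x_{h-1,j}+\epsilon'x_{h-1,j'}+\sigma\epsilon\epsilon'x_{h,i},\qquad\epsilon,\epsilon'\in\{-1,1\}.$$
Each variable $x_v$ lies in at most $2w+2$ blocks. Add pairs of forms $1\pm x_v$ until it occurs in exactly $D$ forms; at least one pair is added. Finally, add the constant form $1$, with index $o$.

Write the resulting $m\le D^2L$ forms as $\mathbf 1+f+Mx$, where $f$ collects the terms of level $0$. The vectors $(1)$, $(\epsilon)$, $(\epsilon')$, and $(\epsilon\epsilon')$ are orthogonal in $\mathbb R^4$. Hence
$$M^\top M=D\,\mathrm{Id},\qquad M^\top\mathbf 1=M^\top f=0,\qquad\mathbf 1^\top f=0.\tag{6}$$
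We denote the indices $(L-3,3)$ and $(L,1)$ by $\mathrm{out}$ and $\mathrm{end}$.

**Lemma 4.2.** *The function $F(x)=\sum_{s=1}^m\ln(\mathbf 1+f+Mx)_s$ has a critical point $x^*$ such that $|x^*_{h,i}|\le\rho_h$ for all $h,i$, and*
$$\operatorname{sign}(2\nu-1)\,x^*_{\rm out}\ge\rho^{5/4},\qquad0<x^*_{\rm end}\le\rho^8.$$

*Proof.* The product of the four forms $1+\epsilon x+\epsilon'y+\epsilon\epsilon'z$ is the symmetric polynomial
$$P=1-2(x^2+y^2+z^2)+8xyz+x^4+y^4+z^4-2(x^2y^2+y^2z^2+z^2x^2),$$
and $\partial_zP=-4z(1+x^2+y^2-z^2)+8xy$. If $|x|,|y|,|z|\le u\le1/10$, then $|P-1|\le7u^2$, and so
$$|\partial_z\ln P+4z-8xy|\le40u^3+64u^4\le50u^3.$$

Consider the box $|x_{h,i}|\le\rho_h$ and a variable $v=(h,i)$. We apply this estimate with $u=\rho_{h-1}$ to each block containing $x_v$. In a block attached to level $h+1$, the bilinear term is at most $8\rho_h^3$ in absolute value. A pair $1\pm x_v$ contributes $-2x_v$ to $\partial_vF$, up to an error $3\rho_h^3$. Summing over the $D$ forms gives
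$$\Big|\frac{\partial_vF(x)}D+x_v-\frac8D\sum_{(j,j',\sigma)\in E'_{h,i}}\sigma x_{h-1,j}x_{h-1,j'}\Big|\le15\rho_{h-1}^3=15\rho_h^{3/2}.\tag{7}$$
Since $16/D+15\theta<1$, the derivative $\partial_vF$ has the sign of $-x_v$ whenever $|x_v|=\rho_h$. A maximizer $x^*$ of $F$ on the box is therefore interior, hence critical.

At $x^*$, induction using (7) gives $x^*_{h,i}\ge D\rho_h^{5/4}$ for $0\le h\le H$. Indeed, equality holds at $h=0$, and $8D\rho_h^{5/4}-15\rho_h^{3/2}\ge D\rho_h^{5/4}$. Define
$$\xi_0=\tfrac8Dx^*_{H-1,1}x^*_{H-1,2},\qquad\xi_k=\tfrac8D\xi_{k-1}^2,\qquad y_{k,i}=x^*_{H+k,i}/\xi_k.$$
Then $\xi_k\ge D\rho_{H+k}^{5/4}$. With $\eta=\rho_H^{1/4}=D^{-2^H}$, inequality (7) yields
$$|y_{0,i}-1|\le\eta,\qquad\Big|y_{k,i}-\sum_{(j,j',\sigma)\in E_{k,i}}\sigma y_{k-1,j}y_{k-1,j'}\Big|\le\eta.$$

Let $e_k=\max_i|y_{k,i}-\alpha_{k,i}|$. Since $|\alpha_{k,i}|\le2^{2^k-1}$, we have $e_k\le3\cdot2^{2^{k-1}}e_{k-1}+\eta$ as long as $e_{k-1}\le1$. By induction,
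$$(\forall k\le H)\qquad e_k\le8^{2^k}\eta\le(8/D)^{2^H}\le1/4.$$
The conclusions follow from $\alpha_{H-3,3}=2\nu-1\ne0$, $\alpha_{H,1}=1$, and $\rho_L=\rho^8$. ∎

### 4.2 Cancellation of the optimal value

The value $F(x^*)$ is unknown, whereas attainability compares a value with $0$. We cancel $F(x^*)$ exactly by adjoining the dual problem. Set
$$W=\{y\in\mathbb R^m\mid M^\top y=0,\ (\mathbf 1+f)^\top y=0\},\qquad\Pi=\mathrm{Id}-\tfrac1DMM^\top-\mathbf e_o(\mathbf 1+f)^\top,$$
where $\mathbf e_o$ is a coordinate vector. By (6), $\Pi$ maps $\mathbb R^m$ into $W$ and fixes $W$. Its entries lie in $[-2,2]$, and $\Pi\mathbf e_o=0$.

Let $K^\circ$ be the matrix with $2m$ rows whose columns are
$$(v,\pm):\ \begin{pmatrix}\mathbf 1+f\pm\frac12M\mathbf e_v\\ \mathbf 1\end{pmatrix},\qquad\qquad(s,\pm):\ \begin{pmatrix}\mathbf 1+f\\ \mathbf 1\pm\frac12\Pi\mathbf e_s\end{pmatrix},$$
for all variables $v$ and forms $s$. Its entries are multiples of $1/(2D^4)$ in $[0,2]$. The column $(o,+)$ has all entries at least $1/2$. Every column has mean at most $1+\theta$, by (6) and $\mathbf 1^\top\Pi\mathbf e_s=-f_s$.

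For a distribution $t$ on the columns, set $x_v(t)=(t_{v,+}-t_{v,-})/2$.

**Lemma 4.3.** *Every distribution $t$ on the columns satisfies*
$$\sum_s\ln(K^\circ t)_s\le-4\|x(t)-x^*\|_2^2.$$
*Both sides vanish at a distribution $t^*$ with $t^*_{v,\pm}=2\max\{\pm x^*_v,0\}$ for every variable $v$.*

*Proof.* We have $K^\circ t=(\mathbf 1+f+Mx(t),\mathbf 1+y)$ for some $y\in W$. Let $z^*=\mathbf 1+f+Mx^*$. From (3), (6), and $\nabla F(x^*)=0$,
$$F(x(t))\le F(x^*)-\tfrac D8\|x(t)-x^*\|_2^2.$$
Moreover,
$$F(x^*)+\sum_s\ln(1+y_s)\le\sum_s\big(z^*_s(1+y_s)-1\big)=0.$$
Since $D\ge32$, this proves the inequality.

Now set $y^*_s=1/z^*_s-1$. Criticality gives $M^\top(\mathbf 1+y^*)=0$, so $(\mathbf 1+f)^\top(\mathbf 1+y^*)=(z^*)^\top(\mathbf 1+y^*)=m$. Thus $y^*\in W$.

We also have $\|x^*\|_1\le2w\theta^2$ and $\|z^*-\mathbf 1\|_1\le8w\theta+D\|x^*\|_1\le2D\theta$. It follows that $\|x^*\|_1+\|y^*\|_1<1/2$. Give the columns $(v,\pm)$ the stated weights and the columns $(s,\pm)$ the weights $2\max\{\pm y^*_s,0\}$. Add the remaining mass to $(o,+)$. Then $x(t^*)=x^*$ and $K^\circ t^*=(z^*,1/z^*)$, with the inverse taken entrywise. ∎

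**Theorem 4.1.** *Deciding whether the minimal cost is attainable is PosSLP-hard, even if $|A|=2$, the prior is uniform, and the costs lie in $\{0,1\}$ and do not depend on $a$.*

*Proof.* Delete the column $(\mathrm{out},-)$ from $K^\circ$, so that $x_{\rm out}(t)\ge0$ for all $t$. Apply Lemma 4.1 with $R=4D^4$. The instance is constructed in polynomial time.

If $\nu>0$, then $t^*$ does not use the deleted column, and $\gamma=0$. Otherwise $x^*_{\rm out}<0$, and Lemma 4.3 gives $\gamma>0$. ∎

## 5 Active case

Let $K^\bullet$ be obtained from $K^\circ$ by appending the two rows that represent $t\mapsto1\pm x_{\rm end}(t)$ on the simplex. It has $m'=2m+2$ rows, and $m'\le D^{2^{L-2}}=\rho^{-1/2}$ because $L\ge8$. For this table, Lemma 4.3 gives
$$m'\,\Phi(t,\infty)\le-4\|x(t)-x^*\|_2^2-x_{\rm end}(t)^2<0,\qquad\Phi(t^*,\infty)\ge-\rho^{16}.\tag{8}$$
Here we used $0<x^*_{\rm end}\le\rho^8$.

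**Theorem 5.1.** *On the instances described in Theorem 4.1, and under the promise that the constraint is active, approximating $\bar\lambda$ within a factor $2$ is PosSLP-hard.*

*Proof.* Delete the column $(\mathrm{out},-)$ from $K^\bullet$ and apply Lemma 4.1. The instance is regular, and $\gamma>0$ by (8). Set $\Lambda=\ln(1/\rho)=2^{L-1}\ln D>400$.

If $\nu>0$, then $\gamma\le\rho^{16}$, and Proposition 3.3 gives $\bar\beta\ge16\Lambda-\ln12>15\Lambda$.

Otherwise, (8) and Lemma 4.2 give $\gamma\ge4\rho^{5/2}/m'\ge\rho^3$. Hence $20\bar\beta e^{-\bar\beta}\ge e^{-3\Lambda}$, which forces $\bar\beta\le3.5\Lambda$.

The inverse of a factor-$2$ approximation of $\bar\lambda$ thus exceeds $7.5\Lambda$ in the first case and is at most $7\Lambda$ in the second. These cases can be distinguished in polynomial time. ∎

A third cost value transfers the sign of $x^*_{\rm out}$ to the support of the solutions. We measure the distance between $q$ and $\bar q$ by the total variation $\frac12\sum_sp_s\|q^s-\bar q^s\|_1$.

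**Theorem 5.2.** *Consider instances with an active constraint, $|A|=2$, a uniform prior, and costs in $\{0,1,2\}$ that do not depend on $a$. Then the following hold.*

1. *Finding a point at distance less than $1/2$ from the solution set is PosSLP-hard.*
2. *There are a constant $\kappa>0$ and such instances, with $N=\max\{|B|,|S|\}$ arbitrarily large, having the following property. The iterates $q^n$ of (2), with $\beta=\bar\beta$ and the uniform start, remain at distance more than $1/3$ from the solution set for all $n\le2^{2^{\kappa N}}$.*

*Proof.* 1: Let $K^0$ contain two copies $b^+$ and $b^-$ of each column $b$ of $K^\bullet$, forming two sets $B^+$ and $B^-$. Among the first $m$ rows, choose a pair $s^+,s^-$ corresponding to the forms $1\pm x_{\rm out}$. The entries of these rows lie in $[1/2,3/2]$. Set
$$(\forall b)\qquad K^2_{s^+b^+}=K^2_{s^-b^-}=1/2,$$
and let the other entries of $K^2$ vanish. This determines a table, and Lemma 4.1 turns it into a regular instance. By (8), $0<\gamma\le\rho^{16}$. Proposition 3.3 then gives $\tau=e^{-\bar\beta}\le12\rho^{16}$.

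Let $t$ maximize $\Phi(\cdot,\bar\beta)$ for the table, and compute $x(t)$ after merging the copies. Let $t^\circ$ be concentrated on a copy of the column $(o,+)$, and set $t'=(t+4\tau t^\circ)/(1+4\tau)$. The computation behind (5) also applies to the table, so
$$\Phi(t',\infty)\ge-\gamma-4\tau\ge-49\rho^{16}.$$
By (8), $\|x(t')-x^*\|_2\le\rho^7$. Since $x(t)=(1+4\tau)x(t')$, the number $x_{\rm out}(t)$ has the sign of $2\nu-1$ and absolute value at least $\rho^2$.

Set $z=K(\bar\beta)t$. As $\tau\le12\rho^{16}$, the difference
$$z_{s^+}-z_{s^-}=2(1-\tau)x_{\rm out}(t)-\tfrac12(\tau-\tau^2)\big(t(B^+)-t(B^-)\big)$$
also has the sign of $2\nu-1$. So does, for every $b$,
$$r_{b^+}(t,\bar\beta)-r_{b^-}(t,\bar\beta)=\frac{\tau-\tau^2}{2m'}\Big(\frac1{z_{s^-}}-\frac1{z_{s^+}}\Big).$$
By Proposition 3.1(2), $t$ is supported on $B^+$ if $\nu>0$, and on $B^-$ otherwise.

By Proposition 3.1(1) and Lemma 4.1(2), the same holds for the marginal of every solution. A point at distance less than $1/2$ from a solution gives more than half of its mass to the correct set, and hence decides whether $\nu>0$.

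2: Take $w=3$, any $H\ge4$, and let every list consist of the triple $(1,2,+1)$. Then $\nu=1$ and $D=34$, so the instance above has $N=\Theta(L)$.

Corresponding entries of the columns $b^+$ and $b^-$ of $K(\bar\beta)$ have ratio at most $1+\tau$. By Lemma 4.1(3), the marginals satisfy $t^n(B^+)\le e^{n\tau}t^n(B^-)$. Hence $t^n(B^-)>1/3$ for $n\le1/(2\tau)$. Solutions give no mass to $B^-$, and $1/(2\tau)\ge\rho^{-16}/24\ge2^{2^L}$. ∎

## 6 Algorithm and oracle lower bound

Throughout this section, the costs lie in $[0,1]$. We first truncate the inner iterations of [7, Algorithm 1].

**Algorithm 1.** Given $0<\varepsilon\le1/6$, set
$$\omega=\frac{\varepsilon^4e^{-1/(2\varepsilon)}}{500},\qquad n=\Big\lceil\frac{4\ln|B|}{\omega}\Big\rceil,\qquad[\lambda^-,\lambda^+]=[2\varepsilon-2\varepsilon^2,\,2].$$
While $\lambda^+-\lambda^->\varepsilon^2$, do the following.

1. Set $\lambda=(\lambda^-+\lambda^+)/2$ and $\beta=1/\lambda$.
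2. From the uniform $t^0$, perform $n$ updates of $t$ as in (2), using the reported $r$ and renormalizing.
3. Among $t^0,\dots,t^{n-1}$, choose $t$ with the largest reported $\Phi(t,\beta)$.
4. Evaluate $G=-\beta\ell(Q(t,\beta))-\Phi(t,\beta)$ from the reported values. If the result is positive, set $\lambda^-=\lambda$. Otherwise set $\lambda^+=\lambda$.

Return $\varepsilon$ if $\lambda^-$ was never changed, and $\lambda^-$ otherwise.

**Theorem 6.1.** *Let $0\le\delta\le\varepsilon\omega/8$. With any $\delta$-oracle, Algorithm 1 returns $\bar\lambda$ within $\varepsilon$, whether or not the constraint is active. The number of calls is*
$$O\big(\varepsilon^{-4}\ln(1/\varepsilon)\,e^{1/(2\varepsilon)}\ln|B|\big).$$

*Proof.* The count is immediate. Fix a tested $\lambda$, so that $\varepsilon\le\lambda\le2$. The iterates satisfy $t^{k+1}_b\ge e^{-2\delta}t^k_br_b(t^k,\beta)$. Summing Proposition 3.1(3) over $k<n$ and allowing for the error in step 3, we get
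$$\Phi^*(\beta)-\Phi(t,\beta)\le\frac{\ln|B|}n+4\delta.$$
Set $q=Q(t,\beta)$. By (4), $g(q)\le G$. Therefore
$$d(\bar\lambda)\le\ell(q)+\bar\lambda G=-\lambda\Phi(t,\beta)+(\bar\lambda-\lambda)G\le d(\lambda)+\frac\omega2+8\delta+(\bar\lambda-\lambda)G.$$

Suppose that $|\lambda-\bar\lambda|\ge\varepsilon^2$. On $[2\varepsilon-3\varepsilon^2,3]$ we have $\chi'\ge e^{-1/(2\varepsilon)}/(27e)$. In Proposition 3.2, keep only the part of the integral within $\varepsilon^2$ of $\lambda$. This gives
$$d(\bar\lambda)-d(\lambda)\ge\frac{\varepsilon^4e^{-1/(2\varepsilon)}}{162e}\ge\omega.$$
The value $\widetilde G$ computed in step 4 thus satisfies
$$(\bar\lambda-\lambda)\widetilde G\ge\omega/2-8\delta-2(1+1/\varepsilon)\delta>0,$$
so step 4 takes the correct side.

It follows that $\bar\lambda\le\lambda^++\varepsilon^2$ at all times; initially this holds by (1). Likewise, $\bar\lambda\ge\lambda^--\varepsilon^2$ once $\lambda^-$ has changed. At termination, $\bar\lambda\in[0,2\varepsilon]$ if $\lambda^-$ never changed, and $|\bar\lambda-\lambda^-|\le2\varepsilon^2$ otherwise. ∎

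### 6.1 A lower bound for all methods

**Theorem 6.2.** *Let $0<\delta\le1$ and $0<\varepsilon\le1/6$, and suppose that*
$$N=\Big\lfloor\tfrac19\,\varepsilon^{1/3}e^{1/(6\varepsilon)}\Big\rfloor\ge2.$$
*Consider a randomized method that knows $A,B,S,p$ and accesses the costs through fewer than $N$ oracle calls. There are an instance and a $\delta$-oracle for which it returns $\bar\lambda$ within $\varepsilon$ with probability at most $3/5$. The instance has an active constraint, costs in $\{0,1\}$, $|A|=2$, $|B|\le42N^2/\delta$, and $|S|=2^N+2$.*

*Proof.* **The instances.** Let $J$ have $N+\lceil20N^2/\delta\rceil$ elements and set $B=J\times\{0,1\}$. For $U\subset J$, write $t(U)$ for the mass of $U\times\{0,1\}$.

There are two states $*_0,*_1$, each of probability $\pi/2$, where $\pi\le1/2$ is chosen below. With probability $1-\pi$, the state is a vector $\sigma=(\sigma_0,\dots,\sigma_{N-1})$ of independent signs. Their means are $\mathbb E\sigma_0=\vartheta=1/(2N)$ and $\mathbb E\sigma_i=0$ for $i\ge1$.

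The hidden data are a bit $\zeta\in\{0,1\}$ and distinct elements $j_1,\dots,j_N$ of $J$. Set $K_{*_{e'},(j,e)}=1$ if $e=e'$, and $0$ otherwise. Set
$$K_{\sigma,(j,e)}=\begin{cases}1+(\sigma_{i-1}-\sigma_i)/2,&j=j_i,\ i<N;\\ 1+\zeta\sigma_{N-1},&j=j_N;\\ 1,&\text{otherwise.}\end{cases}$$
We call the columns of the last kind *neutral*. With $A=\{1,2\}$, let $c^s_{ab}=0$ if $a\le K_{sb}$, and $c^s_{ab}=1$ otherwise.

These instances are regular. Indeed, $t^\circ$ can be the average of two neutral actions $(j,0)$ and $(j,1)$, and every column of $K$ has $p$-mean at most $1+\vartheta$.

**The multipliers.** For every $t$, we can write
$$(Kt)_\sigma=1+\sum_{i=0}^{N-1}y_i\sigma_i,\qquad\text{with}\quad\sum_iy_i=\zeta\,t(\{j_N\}).$$
Let $z^*_\sigma=1+\vartheta\sigma_0$ and $v=\mathbb E\ln z^*_\sigma\in\,]0,\vartheta^2]$. Since $\mathbb E[\sigma_i/z^*_\sigma]=0$ for every $i$, inequality (3) gives
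$$\mathbb E\ln(Kt)_\sigma\le v-\tfrac18\Big((y_0-\vartheta)^2+\sum_{i\ge1}y_i^2\Big).$$

If $\zeta=0$, the Cauchy-Schwarz inequality bounds the right side by $v-\vartheta^2/(8N)$. If $\zeta=1$, the value $v$ is attained: give mass $2\vartheta$ to each $j_i$ with $i<N$, mass $\vartheta$ to $j_N$, and the rest to a neutral element.

The states $*_0,*_1$ contribute at most $-\pi\ln2$ to $\Phi(t,\infty)$, with equality when $t$ is uniform in $e$. The margins for $\zeta=1$ and $\zeta=0$ therefore satisfy
$$\gamma_1=\pi\ln2-(1-\pi)v,\qquad\gamma_0\ge\gamma_1+\frac1{64N^3}.$$

At $\beta=1/(2\varepsilon)$ we have $20\beta e^{-\beta}\le10/(729N^3)<1/(64N^3)$. By Proposition 3.3, there is thus $\lambda_*>2\varepsilon$, independent of $\pi$, such that $\bar\lambda\ge\lambda_*$ whenever $\zeta=0$ and $\gamma_1>0$.

Choose $\pi$ slightly larger than $v/(v+\ln2)$. Then $\gamma_1>0$, and Proposition 3.3 allows us to ensure that $\bar\lambda<\lambda_*-2\varepsilon$ for $\zeta=1$. The two multipliers now differ by more than $2\varepsilon$.

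**The oracle.** Let $(t,\beta)$ be the $k$th query, where $k<N$. Let $\widehat K$ be $K$ with the columns of $j_k,\dots,j_N$ made neutral. Set
$$z=K(\beta)t=2\tau\mathbf 1+(1-\tau)Kt,\qquad\hat z=2\tau\mathbf 1+(1-\tau)\widehat Kt.$$
The *reference answer* is given by
$$\widehat\Phi=\sum_sp_s\ln\hat z_s,\qquad\hat\ell=\sum_sp_s\frac{\tau(2-(\widehat Kt)_s)}{\hat z_s},\qquad\hat r_b=\sum_s\frac{p_sK_{sb}(\beta)}{\hat z_s}.$$

The number $\hat z_\sigma$ depends on $\sigma$ only through $\sigma_0,\dots,\sigma_{k-1}$. For $i>k$, the column of $j_i$ differs from a neutral one by a linear form in the centered signs $\sigma_k,\dots,\sigma_{N-1}$. By independence, $\hat r_{(j_i,e)}$ equals its value on a neutral column with the same $e$. Hence the reference answer depends only on the query and on $j_1,\dots,j_k$.

Set $U_k=J\setminus\{j_1,\dots,j_{k-1}\}$, and suppose that
$$t(\{j_k,\dots,j_N\})\le\tfrac\delta2\,t(U_k).\tag{9}$$
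We have $\hat z_\sigma\ge t(U_k)$, and the rows $*_0,*_1$ of $K$ and $\widehat K$ agree. Thus $|(Kt-\widehat Kt)_s|\le\delta\hat z_s/2$ for every $s$. This gives $|\ln(z_s/\hat z_s)|\le\delta$, so $\widehat\Phi$ and each $\ln\hat r_b$ have error at most $\delta$.

For $\hat\ell$, let $u_s=\tau(2-(Kt)_s)\in[0,z_s]$ and define $\hat u_s$ likewise. Then
$$\Big|\frac{u_s}{z_s}-\frac{\hat u_s}{\hat z_s}\Big|\le\frac{|u_s-\hat u_s|+|z_s-\hat z_s|}{\hat z_s}\le\delta.$$
We thus obtain a $\delta$-oracle by returning the reference answer when (9) holds, and the exact answer otherwise.

**The success probability.** Draw $\zeta$ and $(j_1,\dots,j_N)$ uniformly and independently, and first run the method on the reference answers. Its output is independent of $\zeta$, so it succeeds with probability at most $1/2$.

In this run, the $k$th query depends only on the random seed and on $j_1,\dots,j_{k-1}$. Given these, each of $j_k,\dots,j_N$ is uniform on $U_k$. By Markov's inequality, (9) fails with probability at most
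$$\frac{2N}{\delta(|J|-N)}\le\frac1{10N}.$$
The actual run therefore coincides with the reference run with probability at least $9/10$. Its average success probability is at most $3/5$, and some choice of the hidden data gives the result. ∎

**Remark 6.1.** Take $\delta=e^{-1/\varepsilon}$ with $\varepsilon$ small. Both theorems apply to the class of instances with $|B|\le e^{2/\varepsilon}$. On this class, the optimal number of calls for success probability $2/3$ lies between $e^{(1/6-o(1))/\varepsilon}$ and $e^{(1/2+o(1))/\varepsilon}$.

### 6.2 An example with four states

Large instances are needed only to defeat arbitrary methods. For recurrence (2), four states suffice to keep the sign of $g$ wrong for $e^{(1-o(1))/\lambda}$ steps.

**Proposition 6.1.** *Let $\lambda_0>0$ satisfy $\pi:=50\chi(\lambda_0)\le1/12$. There are instances with $|A|=2$, $|B|=|S|=4$, costs in $\{0,1\}$, and arbitrarily small $\bar\lambda>0$ with the following property. For every $\lambda\in\,]0,\lambda_0]$, recurrence (2) with $\beta=1/\lambda$ and the uniform start satisfies $g(q^{n+1})>0$ for $0\le n\le1/(4\pi)$.*

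*Proof.* Let $B=\{1,2\}\times\{0,1\}$ and keep the states $*_0,*_1$ above, with total probability $\pi$. Add a state of probability $\pi'\in\,]0,\pi[$ in which $K_{s,(j,e)}=j$. Give the remaining probability to a state in which $K_{sb}=1$ for all $b$. Define the costs from $K$ as before.

The instance is regular and $\gamma=(\pi-\pi')\ln2$. By Proposition 3.3, $\bar\lambda\to0$ as $\pi'\to\pi$.

The iterates are uniform in $e$, so $(Kt^n)_s\ge1/2$ and $|r_b(t^n,\beta)-1|\le\pi$. For $n\le1/(4\pi)$, the mass of $j=2$ is therefore at most $e^{1/4}/2<2/3$. It follows that
$$\Phi(t^n,\beta)\le\pi\ln\tfrac56+4\tau,\qquad\ell(q^{n+1})\le4\tau,\qquad\mathrm{KL}(t^{n+1}\|t^n)\le\sum_bt_b^n(r_b-1)^2\le\pi^2.$$
By (4), $g(q^{n+1})\ge\pi/6-\pi^2-4\chi(\lambda)>0$. ∎

A bisection based on these signs never moves its upper endpoint below $\lambda_0$, however many outer steps it performs.

## 7 Conclusions

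The guarantees of [7] for Lagrangian values do not extend to efficient guarantees for the multiplier or the solutions. With an inexact first-order oracle, the multiplier requires exponentially many calls in $1/\varepsilon$ in the worst case. Truncated bisection matches this up to the constant in the exponent and a factor $\ln|B|$. With full access to the data, attainability, the multiplier, and the location of the solutions are PosSLP-hard, already for the distortion-rate problem of a uniform source at one bit per symbol.

We have not determined the optimal constant in the exponent, which lies between $1/6$ and $1/2$. Theorem 6.2 also leaves open the case of an oracle that returns exact real numbers.
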